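# The Landscape of Deep Networks at Degenerate Stationary Points: One Redundant Neuron Creates Exponentially Many Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the empirical risk of sigmoid networks near degenerate stationary points of the population risk. Near a non-degenerate point, the two risks are known to have the same landscape once the sample is large. We prove that near degenerate points they can differ by exponentially many local minima, however large the sample.

Let the inputs be Gaussian in dimension $D$, and let noisy labels come from a non-degenerate teacher of any depth. Give the student $k\ge1$ additional first-layer neurons and bound the norm of each layer by a large constant $r$. For every sample size $n\ge C_rD$, with probability exponentially close to one, the empirical risk has at least $(cr)^{kD}$ spurious local minima. They are interior, well separated and have positive definite Hessians. Their excess risk nearly equals that of a network of the correct size.

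We also prove that degenerate saddle points of a two-layer network can turn into $(cr)^{kD}$ local minima at which nothing has been learned. This too holds for every $n\ge C_rD$, even for targets that the network represents exactly.

## 1 Introduction

Neural networks are trained on a finite sample, but much of their landscape theory concerns the population risk, which is easier to compute. To draw conclusions about training, one needs to know whether the two risks have the same minima and saddle points when data are plentiful.

Formally, let $g_w(x)$ be the output of an $l$-layer network with weights $w$ on an input $x\in\mathbb R^D$. Given independent copies $(x^{(i)},y^{(i)})$ of a pair $(x,y)$, the *population risk* and the *empirical risk* are
$$
J(w)=\tfrac12\,\mathbb E\,(g_w(x)-y)^2,\qquad \hat J_n(w)=\frac1{2n}\sum_{i=1}^n\big(g_w(x^{(i)})-y^{(i)}\big)^2 .
$$
For deep linear and sigmoid networks, Zhou and Feng [1] attach to each non-degenerate stationary point of $J$ a nearby stationary point of $\hat J_n$ of the same index. They describe this as a one-to-one correspondence. At degenerate points they observe only that the two gradients are close. Yet degeneracy appears as soon as a network has one neuron more than it needs: that neuron can be switched off, and its input weights are then arbitrary.

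In this work we show that the correspondence fails exponentially in this situation, in the sigmoid model of [1] with Gaussian inputs. Adding $k$ neurons replaces a non-degenerate population minimum by a $kD$-dimensional set of global minima. Sampling breaks this set into at least $(cr)^{kD}$ non-degenerate local minima, where $r$ bounds the weights. The bound does not decay as $n\to\infty$. We then show that the same mechanism can act at degenerate saddle points, where it produces local minima with constant excess risk. Both counts hold with high probability, not merely in expectation.

## 2 Related Work

Earlier results fall into three groups. The first transfers the population landscape to the sample. Mei, Bai and Montanari [2] and Zhou and Feng [1] require an invertible Hessian. Li, Tang and Wakin [3] allow zero eigenvalues, provided the smallest eigenvalue stays away from zero. Montanari and Saeed [4] give conditions under which the exponential growth rate of the number of local minima vanishes when $n/D$ exceeds a constant. At the points studied here the smallest eigenvalue is zero, and no such constant exists.

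The second group constructs spurious minima. Auer, Herbster and Warmuth [5] obtain exponentially many for a designed data set, and Ding, Li and Sun [6] obtain them in wide smooth networks for designed labels. For population risks, the results and experiments in [7, 8, 9] indicate that a few extra neurons remove or connect local minima. Wang, Díaz and Jiang [10] show that a non-smooth phase retrieval loss keeps spurious minima near population saddles as $n\to\infty$, with probability bounded away from zero. Their minima are produced by kinks in the loss, whereas our losses are analytic.

The third group counts critical points by the Kac–Rice formula. Choromanska et al. [11] compare networks with spin glasses under strong modelling assumptions, and Subag [12] proves typical counts for pure spherical spin glasses. For empirical risks, the rigorous results of [4, 13, 14, 15] concern expected counts, which bound the typical count only from above. Ben Arous, Mei, Montanari and Nica [16] compute expected counts in the spiked tensor model, whose uninformative local optima are the closest analogue of Theorem 2.

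To our knowledge, no earlier work gives a high-probability exponential lower bound for a smooth network on teacher-generated data at arbitrarily large sample sizes. Several ideas in our proof are borrowed. The use of many nearly uncorrelated steep neurons to study how a redundant network fits noise appears in Fukumizu [17]. Comparison with a planted model comes from random constraint satisfaction [18, 19]. Amplifying a weak second moment bound by concentration goes back to Frieze [20].

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\sigma(z)=1/(1+e^{-z})$. As in [1], a network with $l\ge2$ layers is
$$
v^{(0)}=x,\qquad v^{(j)}=\sigma\big(W^{(j)}v^{(j-1)}\big)\in\mathbb R^{d_j},\qquad g_w(x)=v^{(l)} .
$$
We take $d_0=D$ and $d_l=1$, and put $\Omega_r=\{w:\|W^{(j)}\|_F\le r\text{ for all }j\}$. A stationary point is *non-degenerate* if its Hessian is invertible.

**Assumption 1.** The input is $x\sim\mathcal N(0,I_D)$. The label is $y=\mathbb E[y\mid x]+s\xi$, where $s>0$ and $\xi\sim\mathcal N(0,1)$ is independent of $x$.

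The depth, the hidden widths and $s$ are fixed, while $D$ and $n$ vary. Positive constants $c,C,r_0$ depend only on these fixed quantities and on the target specified below. Constants $c_r,C_r$ may also depend on $r$. **No constant depends on $D$ or $n$.**

## 4 Results for Degenerate Minima

We start from a teacher to which the theory of [1, 2] applies.

**Assumption 2.** $\mathbb E[y\mid x]=g_{\theta^*}(x)$ for a network with widths $m,d_2,\dots,d_l$. Its first layer is $[W_0\ \ 0]$, with $W_0\in\mathbb R^{m\times m}$ invertible and $D>m$. The matrix $W_0$ and the other layers are fixed. In this architecture, $\theta^*$ is a non-degenerate minimum of the population risk.

Any first layer with independent rows has this form after a rotation of the input. The Hessian at $\theta^*$ is $H=\mathbb E\,\nabla_\theta g_{\theta^*}\nabla_\theta g_{\theta^*}^\top$. It consists of one fixed block and $D-m$ copies of another, so its extreme eigenvalues do not depend on $D$.

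**Proposition 1.** *If $m\ge d_2\ge\dots\ge d_l=1$, Lebesgue-almost every teacher satisfies Assumption 2.*

The student has the same architecture, except that its first layer has $m+k$ neurons, with $k\ge1$. Write its weights as $w=(\theta,a,u)$, where $u_j\in\mathbb R^D$ and $a_j\in\mathbb R^{d_2}$ are the incoming and outgoing weights of the $j$-th added neuron. Every point of
$$
\mathcal M=\{(\theta^*,0,u):u\in\mathbb R^{kD}\}
$$
is a degenerate global minimum of $J$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $r\ge r_0$ and $n\ge C_rD$. With probability at least $1-C_re^{-c_rD}$, the empirical risk has at least*
$$
(cr)^{kD}
$$
*local minima in the interior of $\Omega_r$ with the following properties.*

1. *Each has a positive definite Hessian.*
2. *Any two are at distance at least $1$, even after permuting the added neurons or changing the signs of their incoming weights.*
3. *Along any path from one to another, $\hat J_n$ rises at least $cD/(rn)$ above its initial value.*
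4. *Each is spurious: $\hat J_n(w)\ge\min_{\Omega_r}\hat J_n+cD/n$.*
5. *Each is within $C\sqrt{D/n}$ of $\mathcal M$, and*
$$
\Big|J(w)-\min J-\frac{s^2mD}{2n}\Big|\le\frac{C}{\sqrt r}\cdot\frac Dn .
$$

With $k=0$ and $n$ large, there is exactly one stationary point near $\theta^*$. A single added neuron therefore changes the count from one to exponentially many. These minima generalize well, since $s^2mD/(2n)$ is, to leading order in $D$, the classical excess risk of least squares in the teacher's own architecture.

**Remark 1.** The order $r^{kD}$ is optimal for separated minima. If points of $\Omega_r$ are within $1/4$ of $\mathcal M$ and at mutual distance at least $1$, their $u$-components are $1/2$-separated. There are at most $(1+4r)^{kD}$ such points.

**Remark 2.** Fix a large $D$ and let $n\to\infty$. The minima in Theorem 1 are non-degenerate, yet they approach $\mathcal M$. They are thus eventually far from any fixed finite set of non-degenerate population stationary points. The matching in Theorem 6 of [1] does not account for all non-degenerate empirical stationary points, however large $n$ is.

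## 5 Results for Degenerate Saddle Points

We now consider the two-layer network $g_w(x)=\sigma\big(\sum_{j=1}^ka_j\sigma(u_j\cdot x)\big)$, where $k\ge1$.

**Assumption 3.** $\mathbb E[y\mid x]=\frac12+F(x_1)$, where $F$ is bounded and odd, $\mathbb E F(x_1)^2>0$ and $\mathbb E[x_1F(x_1)]=0$.

For $k\ge3$ the network represents some such targets exactly. Take $F(z)=\sigma\big(\sum_{j=1}^3a_j\sigma(jz)\big)-\frac12$, with $a$ on the circle $\{|a|=1,\ \sum_j a_j=0\}$. This function is odd and nonzero. Replacing $a$ by $-a$ changes its sign, so $\mathbb E[x_1F(x_1)]$ vanishes somewhere on the circle.

Let $\mathcal M'=\{(a,u):a=0,\ u_{j1}=0\text{ for all }j\}$, where $u_{j1}$ is the first coordinate of $u_j$.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold. Every point of $\mathcal M'$ is a degenerate saddle point of $J$. If $r\ge r_0$ and $n\ge C_rD$, then with probability at least $1-C_re^{-c_rD}$ the empirical risk has at least $(cr)^{kD}$ local minima in the interior of $\Omega_r$. They have properties 1 and 2 of Theorem 1, lie within $C_r(D/n)^c$ of $\mathcal M'$, and satisfy*
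$$
\sup_x\big|g_w(x)-\tfrac12\big|\le C\sqrt{D/n},\qquad \hat J_n(w)\ge\min_{\Omega_r}\hat J_n+c .
$$

Each of these minima is an attracting equilibrium of gradient flow at which the network predicts almost a constant. Hence a proof that a degenerate population stationary point is a saddle does not exclude bad empirical minima beside it, at any sample size.

## 6 Proof Roadmap

After the output weight is optimized, a redundant neuron with input weights $u$ seeks a local maximum of its normalized correlation with the label noise. Take $u$ near $\rho e$, where $e$ is a unit vector and $\rho$ is of order $r$. Moving $u$ by a bounded amount changes the neuron mainly on a slab of probability about $1/\rho$. In a typical direction $e$, the correlation therefore fluctuates by only $\sqrt{D/(\rho n)}$ over such a cell.

We add to the noise a small signal supported on that slab. It is designed to create a local maximum, in both the angular and the radial directions, that dominates these fluctuations. Its likelihood cost is $e^{CD}$, with $C$ independent of $\rho$, whereas there are about $\rho^D$ cells for each neuron.

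Signals in different directions are almost orthogonal. A second moment bound and Gaussian isoperimetry then show that the unmodified noise already has the planted behavior in a fraction $e^{-CD}$ of the cells. Each such cell yields a local minimum. Signal and fluctuation both scale as $n^{-1/2}$, which is why the lower bound does not depend on $n$.

For Theorem 2, the population risk decreases on one side of the hyperplane $u_{j1}=0$ and increases on the other. We also plant a slope toward the increasing side, which traps the neuron there. In both theorems, Sard's theorem gives non-degeneracy.

## 7 Conclusion

We showed that degenerate minima and saddle points of the population risk of a sigmoid network can carry exponentially many non-degenerate empirical local minima, for every sample size above a constant multiple of the dimension. The non-degeneracy hypothesis in landscape correspondence theorems therefore cannot be replaced by more data.

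Our results assume Gaussian noise, fixed hidden widths and a sufficiently large weight bound. We do not bound the total number of local minima from above, and we do not determine whether gradient descent from a random start reaches the ones found here.

## A Structure of the Appendix

Section B fixes notation and states four general lemmas. Section C constructs the planted signal, states and proves the technical lemmas, and proves the two theorems. The general lemmas and Proposition 1 are proved at its end.

## B Notations and Preliminary Tools

### B.1 Notations

We treat both theorems together by writing $y=g_*(x)+F(x_1)+s\xi$.

* **Case I (Theorem 1).** Here $F=0$, $g_*=g_{\theta^*}$ and $\nabla g_*=\nabla_\theta g_{\theta^*}$. Let $b(x)\in\mathbb R^{d_2}$ be the gradient of the teacher's output with respect to its second-layer preactivation. Let $\Pi$ be the orthogonal projection in Gaussian $L^2$ onto $\{\delta\cdot\nabla g_*\}$.
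* **Case II (Theorem 2).** There is no $\theta$. Put $g_*=\frac12$, $b=\frac14$, $\Pi=0$ and $m=1$, and omit all terms containing $\delta$, $H$ or $N$ below.

In both cases $b$ is bounded and depends only on $x_1,\dots,x_m$. Also $B=\mathbb E\,bb^\top\succeq cI$. In Case I this follows from $H\succeq cI$, because the gradient of $g_*$ in the first column of $W^{(2)}$ is $b$ times a function with values in $(0,1)$.

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Gaussian $L^2$ inner product and norm, and a subscript $n$ for their empirical versions. Linear operations act coordinatewise on vector-valued functions. Put $h=\sqrt{D/n}$ and
$$
Z(q)=\frac s{\sqrt{nD}}\sum_{i=1}^n\xi_i\,q(x^{(i)}),\qquad V(q)=\frac{\langle F,q\rangle_n-\langle F,q\rangle}h,\qquad N=Z(\nabla g_*).
$$
Given the inputs, $Z(q)$ is centered Gaussian with standard deviation $s\|q\|_n/\sqrt D$. Expectation over the noise alone is written $\mathbb E_\xi$.

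Let $\sigma_u(x)=\sigma(u\cdot x)$. For $w=(\theta^*+h\delta,\,h\alpha,\,u)$ define
$$
q_w=\frac{g_w-g_*}h,\qquad \ell_w=\delta\cdot\nabla g_*+\sum_j(\alpha_j\cdot b)\,\sigma_{u_j},\qquad \mathcal R_0=\tfrac12\|q_w\|_n^2-Z(q_w).
$$
The value $\hat J_n(\theta^*,0,u)$ does not depend on $u$, and
$$
\mathcal R:=h^{-2}\big(\hat J_n(w)-\hat J_n(\theta^*,0,u)\big)=\mathcal R_0-h^{-1}\langle F,q_w\rangle_n. \tag{1}
$$
The features of an added neuron are
$$
\varphi_u=b\sigma_u-\Pi(b\sigma_u),\qquad \varphi'_u(x)=x_1\sigma'(u\cdot x).
$$
Let $\bar\varphi_u=\varphi_u$ in Case I and $\bar\varphi_u=(\varphi_u,\varphi'_u)$ in Case II.

A *frame* $E=(e_1,\dots,e_k)$ is an orthonormal family supported on the last $D-m$ coordinates. Let $\nu$ be the uniform probability measure on frames. For a unit vector $e$ on these coordinates, define the *cell*
$$
U_e=\{(1+t)\rho e+v:\ v\perp e,\ t^2+|v|^2\le\tfrac14\}.
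$$

**Order of parameters.** We choose $\epsilon_0$ small, then $\tau$ small, then $\Lambda$ large, and then allow any sufficiently large $\rho$. Set
$$
\kappa=\Lambda\rho^{-1/2}\le1,\qquad \eta=\rho^{-4}.
$$
Finally $D$ and $n/D$ are large in terms of $\rho$, so in particular $D\ge\rho^2$ and $h\le\eta$. Smaller $D$ is covered by enlarging $C_r$ in the probability bound. Until these parameters are fixed in Section C.4, $c$, $C$ and $O(\cdot)$ do not depend on them, and $C_\Lambda$ may depend on $\Lambda$. "With high probability" means with probability at least $1-C_\rho e^{-c_\rho D}$.

### B.2 General Lemmas

We use Gaussian concentration, symmetrization and the Sudakov–Fernique inequality [21], and the following two standard facts.

* If a set has standard Gaussian measure at least $e^{-a^2/2}$, with $a\geq0$, its $(a+t)$-neighborhood has measure at least $1-e^{-t^2/2}$.
* A cap of Euclidean radius $t\le1$ on the unit sphere of $\mathbb R^p$ has normalized measure at most $t^{p-1}$.

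**Lemma 1.** *Let $\mathcal F_L$ consist of the functions $f(Ux)$, where $U$ has at most $L$ rows, $\|U\|_{\rm op}\le L$ and $|f(z)|+|\nabla f(z)|\le L(1+|z|)$. If $D$ and $n/D$ are large in terms of $L$ and $\eta$, then with probability at least $1-2e^{-D}$ the input matrix has operator norm at most $3\sqrt n$ and*
$$
\sup_{q,q'\in\mathcal F_L}|\langle q,q'\rangle_n-\langle q,q'\rangle|\le\eta^2 .
$$

**Lemma 2.** *Fix the inputs and $\eta_1\in(0,\frac12)$. Let $q_z$ be indexed by a subset of the unit ball of $\mathbb R^p$, where $p\le CD$. Suppose there are matrices $T_i$ with $n^{-1}\sum_i\|T_i\|_F^2\le L_2^2D$ such that*
$$
\|q_z-q_{z'}\|_n\le L_1|z-z'|+\eta_1,\qquad |q_z(x^{(i)})-q_{z'}(x^{(i)})|\le|T_i(z-z')| .
$$
*Then $\mathbb E_\xi\sup_{z,z'}Z(q_z-q_{z'})\le C\min\{L_2,\ L_1+\sqrt{\eta_1}+L_2\eta_1\}$.*

Call a weight vector *regular* if the partial derivatives of the output with respect to the weights are linearly independent functions of $x$.

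**Lemma 3.** *Write a network as $\Phi(\omega,\sigma(Wx))$, where $\omega$ collects the weights above the first layer, and suppose $W$ has independent rows. Then $(\omega,W)$ is regular if and only if each of the following families of functions of $v$ is linearly independent:*
$$
\text{(a) }\ \{\partial_{\omega_i}\Phi(\omega,v)\}_i,\qquad\qquad \text{(b) }\ \{v_i(1-v_i)\,\partial_{v_i}\Phi(\omega,v)\}_i .
$$

**Lemma 4.** *If the network has $d$ weights and $n>2d$, then almost surely every regular stationary point of $\hat J_n$ is non-degenerate.*

## C Proofs for Degenerate Minima and Saddle Points

### C.1 The Planted Signal

Let $S(u)$ be the Gram matrix of $(\varphi_{u_1},\dots,\varphi_{u_k})$, and let $S_0=S(\rho e_1,\dots,\rho e_k)$. Rotations of the last $D-m$ coordinates preserve $b$ and the range of $\Pi$. Hence $S_0$ does not depend on the frame and is invariant under permutations of the $k$ neurons.

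We also have $cI\preceq S_0\preceq CI$. For the lower bound, note that functions in the range of $\Pi$ are affine in the last $D-m$ coordinates. The component of $\sum_j\alpha_j\cdot\varphi_{\rho e_j}$ of Hermite degree three in these coordinates therefore has squared norm $\sigma_3(\rho)^2\sum_j\alpha_j^\top B\alpha_j$. Here $\sigma_i(\rho)$ is the $i$-th normalized Hermite coefficient of $\sigma(\rho\,\cdot)$. As $\rho\to\infty$ it converges to that of $\mathbf 1_{z>0}$, which is nonzero for every odd $i$.

By permutation invariance, $S_0$ acts on vectors $(\beta_0,\dots,\beta_0)$ through a symmetric matrix $\bar S$ with $cI\preceq\bar S\preceq CI$. Choose a unit vector $\beta_0$ and $\lambda\in[c,C]$ with $B\beta_0=\lambda\bar S\beta_0$, taking $\beta_0=1$ in Case II. Set
$$
\beta(x)=\beta_0\cdot b(x),\qquad \alpha^0=\lambda(\beta_0,\dots,\beta_0),\qquad\text{so that}\quad S_0\alpha^0=(B\beta_0,\dots,B\beta_0). \tag{2}
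$$

Let $\gamma$ be the standard normal density. The odd functions $\sigma-\frac12$, $z\sigma'$, $z^2\sigma''$ and $\sigma''$ are linearly independent, since at $+\infty$ they behave as $\frac12$, $ze^{-z}$, $-z^2e^{-z}$ and $-e^{-z}$. So there is an odd $\psi\in C_c^\infty(\mathbb R)$ such that the integrals of $\gamma(0)\psi$ against them are $1,0,-2,-2$. Since $\sigma'$ and $z\sigma''$ are even, Taylor's theorem gives, for all $t$ and $z'$,
$$
K(t,z'):=\gamma(0)\int\psi(z)\,\sigma\big((1+t)z+z'\big)\,dz=1-t^2-z'^2+O(|t|^3+|z'|^3). \tag{3}
$$
Also fix $\chi\in C_c^\infty(\mathbb R)$ with $\int\chi=0$ and $\gamma(0)\int\chi\sigma'=-1$. Define
$$
\Psi(x,z)=\beta(x)\psi(z)+\tau x_1\chi(z),\qquad p_e(x)=\sqrt\rho\,\Psi(x,\rho\,e\cdot x),\qquad p_E=\sum_jp_{e_j},
$$
$$
M(t,v)=\mathbb E\big[\beta(x)\,b(x)\,K(t,v\cdot x)\big].
$$
Note that $\int\Psi(x,z)\,dz=0$. The term containing $\chi$ is needed only in Case II.

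For bounded $\delta,\alpha$ and $|u_j|\le2\rho$, the functions $q_w$, $\ell_w$, $p_E$ and the coordinates of $\bar\varphi_u$ lie in one class $\mathcal F_L$, where $L$ depends on $\rho$ but not on $D$ or $n$. For $q_w$, this follows by writing it as an average of derivatives along the segment from $(\theta^*,0,u)$ to $w$. Call the inputs *typical* if the conclusion of Lemma 1 holds for this class.

### C.2 Technical Lemmas

**Lemma 5 (linearization).** *Fix a constant $R$. With high probability, uniformly over $|\delta|,|\alpha|\le R$ and $|u_j|\le2\rho$,*
$$
\mathcal R_0=\tfrac12\|\ell_w\|^2-Z(\ell_w)+O(\rho^{-2}).
$$
*In Case I, with high probability $N^\top H^{-1}N=s^2m+O(1/\rho)$, and $|N|\le C$ with $C$ independent of $R$.*

**Lemma 6 (fluctuation in a cell).** *On a cell, the map $(t,v)\mapsto\bar\varphi_u\in L^2$ is $C\rho^{-1/2}$-Lipschitz. With high probability there is a set $\mathcal E_0$ of frames, determined by the inputs, such that $\nu(\mathcal E_0)\ge\frac12$ and every $E\in\mathcal E_0$ satisfies*
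$$
\mathbb E_\xi\max_j\sup_{u\in U_{e_j}}|Z(\bar\varphi_u)|+\max_j\sup_{u\in U_{e_j}}|V(\bar\varphi_u)|\le C_1\rho^{-1/2}.
$$

**Lemma 7 (effect of the signal).**

*(a) $\|p_e\|\le C$. If $|e\pm e'|\ge t_0$ for both signs, then $|\langle p_e,p_{e'}\rangle|\le C(t_0)\rho^{-2}$.*

*(b) If $u\in U_{e_j}$ has coordinates $(t,v)$, then $\sqrt\rho\,\langle p_E,\varphi_u\rangle=M(t,v)+O(\tau+1/\rho)$.*

*(c) In Case II, if also $t^2+|v|^2\le\epsilon_0^2$ and the first coordinate of $u$ is zero, then $\sqrt\rho\,\langle p_E,\varphi'_u\rangle\le-\tau/2+O(1/\rho)$.*

Call $E\in\mathcal E_0$ *good* if
$$
\max_j\sup_{u\in U_{e_j}}\big|Z(\bar\varphi_u)-\Lambda\langle p_E,\bar\varphi_u\rangle\big|\le(4C_1+2)\rho^{-1/2}. \tag{4}
$$

**Lemma 8 (many good frames).** *With high probability the good frames have $\nu$-measure at least $e^{-C_\Lambda D}$. The constant $C_\Lambda$ does not depend on $\rho$.*

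Given a frame, introduce coordinates $Y=(\delta',\alpha',t_1,v_1,\dots,t_k,v_k)$, with $v_j\perp e_j$, by
$$
u_j=(1+t_j)\rho e_j+v_j,\qquad \alpha=\kappa(\alpha^0+\alpha'),\qquad \Pi\ell_w=(H^{-1}N+\kappa\delta')\cdot\nabla g_* .
$$
The last equation determines $\delta$, and $Y\mapsto w$ is a diffeomorphism onto the whole weight space. The *well* $\mathcal W_E$ is the set $\{|Y|\le\epsilon_0\}$. We require $\epsilon_0\le\frac12$ and $\epsilon_0\le\lambda/2$, so that $\alpha_j\cdot\beta_0\ge c\kappa$ on the well.

**Lemma 9 (shape of a well).** *With high probability, for every good frame and throughout $\mathcal W_E$,*
$$
\mathcal R_0=-\tfrac12N^\top H^{-1}N+\kappa^2\Big(G(Y)-G_0+O\big(\tau+\Lambda^{-1}+\rho^{-1/2}\big)\Big), \tag{5}
$$
*where $G(0)=0$, $G(Y)\ge c_1|Y|^2$ and $c\le G_0\le C$.*

### C.3 Proofs of Technical Lemmas

**Proof of Lemma 5.** Fix typical inputs. Let $\Delta$ be the first-layer block of $\delta$. The output is a function of the first-layer preactivations and the upper weights, and its derivatives are bounded when those weights are bounded. Hence
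$$
|q_w-\ell_w|\le Ch(1+|\Delta x|^2).
$$
It follows that $\|q_w-\ell_w\|\le Ch$, that $\|q_w-\ell_w\|_n\le C\eta$, and that $\|q_w\|_n^2=\|\ell_w\|^2+O(\eta)$.

Between two parameter values, $q_w(x)$ and $\ell_w(x)$ each change by at most
$$
C\Big(|\delta-\tilde\delta|+|\alpha-\tilde\alpha|+|(\Delta-\tilde\Delta)x|+\sum_j|(u_j-\tilde u_j)\cdot x|\Big).
$$
No factor $1/h$ appears in the last term, because $a_j=h\alpha_j$. After rescaling the parameters into a unit ball, Lemma 2 applies to $q_w-\ell_w$ with $L_1=0$, $L_2=C\rho$ and $\eta_1=C\eta$. This difference vanishes at $\delta=0$, $\alpha=0$, so $\mathbb E_\xi\sup|Z(q_w-\ell_w)|\le C\rho^{-2}$. The supremum is $C\eta/\sqrt D$-Lipschitz in the noise, and concentration proves the first claim.

The Gaussian vector $N$ has dimension $mD+O(1)$ and covariance $s^2\hat H/D$, where $\|\hat H-H\|_{\rm op}\le\eta^2$ by Lemma 1. The second claim follows from chi-square concentration. ∎

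**Proof of Lemma 6.** Put $z=\rho\,e\cdot x$. This variable has density at most $1/\rho$ and is independent of the coordinates orthogonal to $e$. The derivative of $\sigma_u$ in a unit direction $(\dot t,\dot v)$ is
$$
\sigma'\big((1+t)z+v\cdot x\big)\,(\dot tz+\dot v\cdot x).
$$
Integrating first in $z$, its second moment is at most $C\rho^{-1}\mathbb E[1+(v\cdot x)^2+(\dot v\cdot x)^2]\le C/\rho$. Multiplication by $b$ and projection preserve this bound. The same computation with $x_1\sigma''$ in place of $\sigma'$ handles $\varphi'_u$.

*Case I.* Here $V=0$. For typical inputs, Lemma 2 with $L_1=C\rho^{-1/2}$, $L_2=C\rho$ and $\eta_1=C\eta$ gives
$$
\mathbb E_\xi\sup_{u\in U_e}|Z(b\sigma_u-b\sigma_{\rho e})|\le C\rho^{-1/2}.
$$
The projected part obeys the same bound, since $|Z(\Pi q)|\le C|N|\,\|q\|$ and $\mathbb E_\xi|N|\le C$. At the center, $\mathbb E_\xi|Z(\varphi_{\rho e})|\le C/\sqrt D$. So $\mathcal E_0$ may be the set of all frames.

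*Case II.* Let $\Gamma$ be the $\nu$-average of the left side of the claimed inequality. By symmetrization, $\mathbb E\Gamma$ is bounded by a constant times the expected suprema of $|Z(\bar\varphi_u)|$ and $|Z(F\bar\varphi_u)|$ over a cell. The centers contribute $C/\sqrt D$. For the increments, apply Lemma 2 with
$$
L_2^2=\frac{C\rho^2}{nD}\sum_i\big(1+|x^{(i)}_1|^2\big)|x^{(i)}|^2,\qquad \mathbb EL_2^2\le C\rho^2 .
$$
For typical inputs take $L_1=C\rho^{-1/2}$ and $\eta_1=C\eta$, which is valid for both families because $F$ is bounded. For other inputs use the bound $CL_2$, whose total contribution is at most $C\rho e^{-D/2}$ by Cauchy–Schwarz. Thus $\mathbb E\Gamma\le C\rho^{-1/2}$.

Replacing one input $x$ by $\tilde x$ changes $\Gamma$ by at most $C(1+|x_1|+|\tilde x_1|)/\sqrt{nD}$. The increments of its Doob martingale are therefore conditionally sub-Gaussian with variance proxy $C/(nD)$. Hence $\Gamma\le\mathbb E\Gamma+\rho^{-1/2}$ with probability at least $1-e^{-cD/\rho}$. Markov's inequality for $\nu$ now gives $\mathcal E_0$. ∎

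**Proof of Lemma 7.** (a) The first bound follows because $\rho\,e\cdot x$ has density at most $1/\rho$. For the second, the pair $(e\cdot x,e'\cdot x)$ is independent of $x_1,\dots,x_m$ and has a $C(t_0)$-Lipschitz density $f$. Since $\int\Psi\,dz=0$,
$$
\langle p_e,p_{e'}\rangle=\frac1\rho\,\mathbb E\iint\Psi(x,z)\Psi(x,z')\big[f(z/\rho,z'/\rho)-f(0,0)\big]\,dz\,dz' .
$$
The bracket is at most $C(t_0)/\rho$ in absolute value on the support.

(b) Let $x^\perp=x-(e\cdot x)e$. For any function $q$,
$$
\sqrt\rho\,\langle p_e,q\rangle=\int\mathbb E\big[\Psi(x,z)\,q(x^\perp+ze/\rho)\big]\,\gamma(z/\rho)\,dz. \tag{6}
$$
With $e=e_j$ and $q=b\sigma_u$, this equals $M(t,v)+O(\tau+\rho^{-2})$.

If $\|q\|\le C$ and $q$ is $C(1+|x_1|)$-Lipschitz in the direction $e$, then (6) is $O(1/\rho)$, again because $\int\Psi\,dz=0$. This applies to $q=b\sigma_u$ and $e=e_i$ with $i\ne j$, since $|u\cdot e_i|\le\frac12$. It also applies to $q=\delta\cdot\nabla g_*$ with $|\delta|\le1$ and any $e_i$. Since $H\succeq cI$, we get $\sqrt\rho\,\|\Pi p_E\|=O(1/\rho)$, and (b) follows.

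(c) The terms $i\neq j$ are $O(1/\rho)$ as before. In the term $i=j$, the variable $x_1$ is independent of $v\cdot x$ and $\beta$ is constant. So (6) equals
$$
\tau\gamma(0)\int\chi(z)\,\mathbb E\,\sigma'\big((1+t)z+v\cdot x\big)\,dz+O(\rho^{-2})=-\tau\big(1+O(\epsilon_0)\big)+O(\rho^{-2}).
$$
This proves (c) for small $\epsilon_0$. ∎

**Proof of Lemma 8.** Fix typical inputs for which Lemma 6 holds. Let $P$ be the law of the noise vector $\xi\in\mathbb R^n$.

*Step 1. The planted law.* Let $P_E$ be $P$ translated by $\mu_E=(\Lambda h/s)\,(p_E(x^{(i)}))_{i\le n}$. This translation adds $\Lambda\langle p_E,q\rangle_n$ to $Z(q)$. The likelihood ratio is $L_E=\exp(\mu_E\cdot\xi-|\mu_E|^2/2)$, and
$$
\mu_E\cdot\mu_{E'}=(\Lambda/s)^2D\,\langle p_E,p_{E'}\rangle_n .
$$
By Lemma 7(a), $|\mu_E|^2\le AD$ for some $A\ge4$ that depends on $\Lambda$ but not on $\rho$.

Let $\mathcal G_E$ be the event
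$$
\max_j\sup_{u\in U_{e_j}}\big|Z(\bar\varphi_u)-\Lambda\langle p_E,\bar\varphi_u\rangle_n\big|\le4C_1\rho^{-1/2}.
$$
For $E\in\mathcal E_0$, Lemma 6 and Markov's inequality give $P_E(\mathcal G_E)\ge\frac34$. Under $P_E$ we have $\log L_E\sim\mathcal N(|\mu_E|^2/2,|\mu_E|^2)$, so also $P_E(L_E\le e^{AD})\ge\frac34$. Therefore
$$
Q=\int_{\mathcal E_0}L_E\,\mathbf 1_{\mathcal G_E}\,\mathbf 1_{\{L_E\le e^{AD}\}}\,d\nu(E)
$$
satisfies $\mathbb E_\xi Q\ge\frac14$.

*Step 2. The second moment.* We have $\mathbb E_\xi Q^2\le\iint e^{\mu_E\cdot\mu_{E'}}\,d\nu\,d\nu$. Put $t_0=e^{-2A}$. The pairs of frames with $|e_i\pm e'_j|<t_0$ for some $i$, $j$ and sign have measure at most $2k^2t_0^{D-m-1}\le2k^2e^{-AD}$. They contribute at most $2k^2$. For all other pairs, Lemmas 1 and 7(a) give $\mu_E\cdot\mu_{E'}\le C_\Lambda D/\rho^2$. Since $D\ge\rho^2$, the Paley–Zygmund inequality yields
$$
P(Q\ge\tfrac18)\ge\exp(-C_\Lambda D/\rho^2).
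$$
On this event, $\mathcal G_E$ holds for a subset of $\mathcal E_0$ of measure at least $e^{-AD}/8$.

*Step 3. Amplification.* By Gaussian isoperimetry, with probability at least $1-e^{-D/(2\rho^2)}$ the vector $\xi$ is within $C_\Lambda\sqrt D/\rho$ of some $\tilde\xi$ with $Q(\tilde\xi)\ge\frac18$. Since $\|\bar\varphi_u\|_n\le C$, passing from $\tilde\xi$ to $\xi$ changes every $Z(\bar\varphi_u)$ by at most $C_\Lambda/\rho\le\rho^{-1/2}$. Replacing $\langle p_E,\bar\varphi_u\rangle_n$ by its population value costs at most $C\Lambda\eta^2\le\rho^{-1/2}$. Hence every frame of $\mathcal E_0$ that satisfies $\mathcal G_E$ at $\tilde\xi$ is good at $\xi$. ∎

**Proof of Lemma 9.** Since $|N|\le C$ and $\kappa\le1$, all wells lie in $\{|\delta|,|\alpha|\le R\}$ for a constant $R$. So Lemma 5 applies. We have the orthogonal decomposition
$$
\ell_w=(H^{-1}N+\kappa\delta')\cdot\nabla g_*+\sum_j\alpha_j\cdot\varphi_{u_j}, \tag{7}
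$$
which gives
$$
\tfrac12\|\ell_w\|^2-Z(\ell_w)=-\tfrac12N^\top H^{-1}N+\tfrac{\kappa^2}2\,\delta'^\top H\delta'+\tfrac12\alpha^\top S(u)\alpha-\sum_j\alpha_j\cdot Z(\varphi_{u_j}).
$$
By Lemma 6, $S(u)=S_0+O(\rho^{-1/2})$. By (4) and Lemma 7(b),
$$
Z(\varphi_{u_j})=\kappa\big(M(t_j,v_j)+O(\tau+\Lambda^{-1}+\rho^{-1})\big).
$$
Using (2), we obtain (5) with $G_0=\frac12(\alpha^0)^\top S_0\alpha^0$ and
$$
G(Y)=\tfrac12\delta'^\top H\delta'+\tfrac12\alpha'^\top S_0\alpha'+\sum_j(\lambda\beta_0+\alpha'_j)\cdot\big(B\beta_0-M(t_j,v_j)\big).
$$
By (3), $|B\beta_0-M(t,v)|\le C(t^2+|v|^2)$ and
$$
\beta_0\cdot\big(B\beta_0-M(t,v)\big)=t^2\,\mathbb E\beta^2+\mathbb E[\beta^2(v\cdot x)^2]+O(|t|^3+|v|^3).
$$
The function $\beta$ is bounded and $\mathbb E\beta^2\ge c$. Removing the event $|v\cdot x|\le c'|v|$, for a small constant $c'$, loses at most half of $\mathbb E\beta^2$. Hence $\mathbb E[\beta^2(v\cdot x)^2]\ge c|v|^2$. It follows that $G(0)=0$ and $G(Y)\ge c|Y|^2-C|Y|^3$, which proves the lemma for small $\epsilon_0$. ∎

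### C.4 Proofs of Main Theorems

Put $\rho=r/(3\sqrt k)$. For large $r$, every well lies in the interior of $\Omega_r$. Choose $\tau$, $\Lambda$ and the lower bound on $\rho$ so that the $O(\cdot)$ term in (5) is at most $\frac14\min(c_1\epsilon_0^2,G_0)$ in absolute value. From now on $\epsilon_0$, $\tau$ and $\Lambda$ count as constants.

#### Proof of Theorem 1

*Step 1. One minimum in each well.* Here $\mathcal R=\mathcal R_0$. For a good frame, (5) shows that $\mathcal R$ on the boundary of $\mathcal W_E$ exceeds its value at $Y=0$ by at least $c_1\epsilon_0^2\kappa^2/2$. A minimizer $w_E$ over the well is therefore an interior local minimum of $\hat J_n$. On any path from $w_E$ that leaves the well, $\hat J_n$ rises by at least $c\kappa^2h^2\ge cD/(rn)$.

*Step 2. Counting.* Call two frames *close* if, after some signed permutation, $|e_j-e'_j|\le10/\rho$ for all $j$. Given $e_1,\dots,e_{j-1}$, the vector $e_j$ is uniform on the unit sphere of a space of dimension $D-m-j+1$. The frames close to a given one thus have measure at most $2^kk!\,(20/\rho)^{k(D-m-k)}$. By Lemma 8, a maximal family of good frames, no two of which are close, has at least
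$$
\frac{e^{-C_\Lambda D}}{2^kk!}\Big(\frac\rho{20}\Big)^{k(D-m-k)}\ge(cr)^{kD}
$$
members. The last inequality uses $D\ge\rho^2$.

If $u\in U_e$, then $|u|\ge\rho/2$ and $\big|u/|u|-e\big|\le2/\rho$. Cells with $|e-e'|>10/\rho$ are therefore at distance at least $3$. So the selected wells are disjoint, and properties 2 and 3 hold.

*Step 3. Non-degeneracy.* At $w_E$ the first $m$ rows of the first layer are within $Ch$ of $[W_0\ \ 0]$, and the directions of the other rows are within $2/\rho$ of the $e_j$. The rows are therefore independent.

We check the two conditions of Lemma 3. In family (b), divide the function belonging to the $j$-th added neuron by $|a_j|\ne0$. Let the upper weights tend to those of $(\theta^*,0)$, with $a_j/|a_j|\to\hat a_j$. Uniformly on $[0,1]^{m+k}$:

* family (a) converges to the teacher's family (a), together with the coordinates of $v_{m+j}\,b$;
* family (b) converges to the teacher's family (b), together with the functions $v_{m+j}(1-v_{m+j})\,\hat a_j\cdot b$.

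Here $b$ and the teacher's families are functions of $v_1,\dots,v_m$ alone. Both limiting families are independent, by Lemma 3 for the teacher and by $B\succ0$. By compactness of the set of possible $\hat a_j$, both conditions hold whenever the upper weights are within a fixed distance of those of $(\theta^*,0)$ and all $a_j\ne0$. This distance does not involve $D$. So $w_E$ is regular once $h$ is small, and Lemma 4 gives property 1.

*Step 4. The values of the two risks.* By (5),
$$
-C/\rho\le\mathcal R(w_E)+\tfrac12N^\top H^{-1}N\le-c/\rho .
$$
Run the same construction at one fixed admissible radius $\rho_1$. With high probability it gives a point of $\Omega_r$ at which the middle expression is at most $-c/\rho_1$. When $\rho/\rho_1$ is large, this proves property 4.

Finally, $|\delta|,|\alpha|\le R$ gives the bound on the distance to $\mathcal M$. By (7) and Lemma 5,
$$
J(w_E)-\min J=\tfrac12h^2\|q_{w_E}\|^2=\tfrac12h^2\big(N^\top H^{-1}N+O(\kappa)\big)=\tfrac12h^2\big(s^2m+O(r^{-1/2})\big).
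$$
This is property 5. ∎

#### Proof of Theorem 2

*Step 1. The population risk.* Let $F_i$ be the normalized Hermite coefficients of $F$, and let $i_0$ be the first index with $F_{i_0}\ne0$. By Assumption 3, $i_0$ is odd and at least $3$. We have
$$
\langle F,\sigma_{u_j}\rangle=\sum_{i\ge i_0}F_i\,\sigma_i(|u_j|)\,(u_{j1}/|u_j|)^i .
$$
The coefficient $\sigma_{i_0}(|u_j|)$ has a nonzero limit as $|u_j|\to\infty$. By Cauchy–Schwarz, the later terms sum to $O(|u_{j1}|^{i_0+1}/|u_j|^{i_0+1})$. After reflecting $x_1$ if necessary, for large $\rho$ we therefore have on every cell
$$
\langle F,\sigma_{u_j}\rangle\le-c\,|u_{j1}/\rho|^{i_0}\qquad\text{whenever }u_{j1}\le0. \tag{8}
$$

At $a=0$, the value of $J$ does not depend on $u$, and $\partial_{a_j}J=-\frac14\langle F,\sigma_{u_j}\rangle$. This correlation and its gradient in $u_j$ vanish when $u_{j1}=0$. So the points of $\mathcal M'$ are degenerate stationary points. The correlation is analytic and not identically zero. Each point of $\mathcal M'$ is thus a limit of non-stationary points with the same risk, and it is neither a local minimum nor a local maximum.

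*Step 2. Minimizing over part of a well.* Since $\sigma''(0)=0$, we have $|q_w-\ell_w|\le Ch^2$ pointwise. By (1),
$$
\mathcal R=\mathcal R_0-\sum_j\alpha_jV(\varphi_{u_j})+\mathcal P+O(h),\qquad \mathcal P=-\frac1{4h}\sum_j\alpha_j\langle F,\sigma_{u_j}\rangle .
$$
For a good frame, Lemma 6 shows that the second and fourth terms are $O(\kappa^2/\Lambda)$. We include them in the error of (5) when choosing $\Lambda$.

Let $w_E$ minimize $\mathcal R$ over $\mathcal W_E\cap\{u_{j1}\le0\text{ for all }j\}$. On this set $\alpha_j\ge c\kappa$, so $\mathcal P\ge0$ by (8). At $Y=0$ we have $\mathcal P=0$. Comparison with $Y=0$ gives
$$
|Y(w_E)|<\epsilon_0,\qquad \mathcal P(w_E)\le C\kappa^2,\qquad |\mathcal R(w_E)|\le C\kappa^2. \tag{9}
$$

*Step 3. The constraints $u_{j1}\le0$ are inactive.* Suppose $u_{j1}=0$ at $w_E$. Then $\langle F,\varphi'_{u_j}\rangle=0$ by Assumption 3. The derivative of the output sigmoid is $\frac14+O(h^2)$. On the high-probability event $\sum_i\xi_i^2\le4n$, differentiating $\hat J_n$ gives
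$$
\frac{\partial\mathcal R}{\partial u_{j1}}=\frac{\alpha_j}4\Big(\langle q_w,\varphi'_{u_j}\rangle_n-V(\varphi'_{u_j})-Z(\varphi'_{u_j})+O(h)\Big).
$$
We have $|q_w|\le C\kappa$ and $\mathbb E|\varphi'_{u_j}|\le C/\rho$, so the first term is $O(\kappa/\rho)$ by Lemma 1. The second is $O(\kappa/\Lambda)$ by Lemma 6. By (4) and Lemma 7(c),
$$
-Z(\varphi'_{u_j})\ge\kappa\big(\tau/2-C/\Lambda-C/\rho\big).
$$
The constants in these three bounds do not depend on $\tau$ or $\Lambda$. Since $\Lambda$ and $\rho$ are chosen after $\tau$, the derivative is positive. Decreasing $u_{j1}$ then lowers $\mathcal R$ within the constraint set, a contradiction. So $w_E$ is an unconstrained local minimum.

*Step 4. Final result.* The count, the separation and the non-degeneracy follow from Steps 2 and 3 of the proof of Theorem 1, now with no teacher neurons and empty teacher families. We have $|a|\le Ch$, which bounds $|g_w-\frac12|$. By (8) and (9), $|u_{j1}|\le C_rh^{1/i_0}$, which bounds the distance to $\mathcal M'$.

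By Step 1 there is a fixed network $w'$, depending on $x_1$ only, with $J(w')\le J(0,u)-c$. It lies in $\Omega_r$ for large $r$. The difference $\hat J_n(w')-\hat J_n(0,u)$ is an average of independent sub-Gaussian variables, so it is at most $-c/2$ with probability at least $1-e^{-c'n}$. By (9), $\hat J_n(w_E)\ge\hat J_n(0,u)-Ch^2$. This gives the constant gap. ∎

### C.5 Proofs of Other Results

**Proof of Lemma 1.** The argument is the one used for projected Wasserstein distances in [22]. Take $L$ to be an integer. For $U$ with $2L$ orthonormal rows, let $\mathsf W(U)$ be the 2-Wasserstein distance between the empirical law of the $Ux^{(i)}$ and $\mathcal N(0,I_{2L})$. Its mean depends only on $L$ and $n$, and tends to zero as $n\to\infty$. It is an $n^{-1/2}$-Lipschitz function of the input matrix $X$. For fixed $t>0$ and large $n$, it therefore exceeds $2t$ with probability at most $e^{-nt^2/2}$.

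With probability at least $1-e^{-n/2}$ we have $\|X\|_{\rm op}\le3\sqrt n$, and then $|\mathsf W(U)-\mathsf W(U')|\le3\|U-U'\|_F$. A union bound over a $t$-net of size $(C_L/t)^{2LD}$ gives $\sup_U\mathsf W(U)\le5t$ with the stated probability, once $n/D$ is large.

Every product $qq'$ has the form $\tilde f(Ux)$ with $|\tilde f(z)|+|\nabla\tilde f(z)|\le C_L(1+|z|^2)$. Convergence in 2-Wasserstein distance implies weak convergence and uniform integrability of $|z|^2$. The functions $\tilde f$ are equicontinuous on compact sets, so their integrals converge uniformly. A small enough $t$ proves the lemma. ∎

**Proof of Lemma 2.** Compare $Z(q_z)$ with the linear process $s(nD)^{-1/2}\sum_i\zeta_i\cdot T_iz$, where the $\zeta_i$ are independent standard Gaussian vectors. By Sudakov–Fernique, the expected oscillation over a set of radius $t$ is at most $CL_2t$. Taking $t=1$ gives the first bound.

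For the second, chain through nets at scales $2^{-j}$, stopping at scale $\eta_1$. The $j$-th net has at most $e^{CjD}$ points, so the links contribute at most
$$
C\sum_{j\le1+\log_2(1/\eta_1)}(L_12^{-j}+\eta_1)\sqrt j\le C(L_1+\sqrt{\eta_1}).
$$
The expected oscillation over each final cell is at most $CL_2\eta_1$. By Gaussian concentration, maximizing over these cells adds at most $C(L_1+1)\eta_1\sqrt{\log(1/\eta_1)}$. ∎

**Proof of Lemma 3.** A relation in family (a) is a relation among the weight derivatives. So is a relation in family (b), after multiplication by $x_1$. This proves necessity.

Conversely, let $W$ have $p$ rows, and extend $z_i=(Wx)_i$ to a system of linear coordinates. With $v_i=\sigma(z_i)$ for $i\le p$, a relation among the weight derivatives reads
$$
A_0(v)+\sum_iA_i(v)z_i=0 .
$$
Here $A_0$ is a combination of family (a), each other $A_i$ is a combination of family (b), and all are analytic on $\mathbb R^p$. For $i>p$, varying $z_i$ gives $A_i=0$. For $i\le p$ we have $z_i=\log v_i-\log(1-v_i)$. With the other coordinates fixed, $A_i(v)\log v_i$ thus extends analytically across $v_i=0$, which forces $A_i=0$. Then $A_0=0$ as well, and independence of the two families makes the relation trivial. ∎

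**Proof of Lemma 4.** We use a dimension count as in [23]. Consider the set of tuples $(w,\dot w,x^{(1)},\dots,x^{(n)})$ with $w$ regular, $|\dot w|=1$ and $\dot w\cdot\nabla_wg_w(x^{(i)})=0$ for all $i$. This set is definable in the real exponential field, which is o-minimal [24]. For fixed $(w,\dot w)$, each $x^{(i)}$ lies in the zero set of a nonzero analytic function. The set therefore has dimension at most $2d+n(D-1)<nD$, and its projection to the inputs is null.

So almost surely $w\mapsto(g_w(x^{(i)}))_{i\le n}$ is an immersion on the open set of regular weights. For almost every point of $\mathbb R^n$, the squared distance from that point has only non-degenerate critical points on a given submanifold [25, Theorem 6.6]. Apply this to countably many embedded pieces of the immersion. The label vector has a density given the inputs, which completes the proof. ∎

**Proof of Proposition 1.** Since $H$ is the Gram matrix of the weight derivatives, it suffices to show that $\theta^*$ is regular. Almost every teacher has the following two properties. First, each layer has independent rows. Second, for each $j\ge2$, the subnetwork formed by layers $j,\dots,l$ has an input gradient at the origin with no zero entry. The second property holds almost everywhere because these entries are analytic in the weights and are positive when all weights are positive.

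We show by downward induction on $j$ that the subnetwork formed by layers $j,\dots,l$ is regular. For the last layer alone, $\Phi(v)=v$ and Lemma 3 applies directly. In the induction step, family (a) is independent by the induction hypothesis. Family (b) is independent because the gradients of its members at $v=0$ are nonzero multiples of distinct coordinate vectors. ∎
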